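# Truthful Resource Scheduling with Stochastic Arrivals: A Polynomial-Time poly(log log)-Approximation of the Online Optimum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the sale of contiguous time slots at several outlets to agents who arrive one by one and must be answered at once, as when electric vehicles reserve chargers. The arrival order is known, and valuations are drawn independently from known, explicitly listed distributions. The benchmark is the welfare of the optimal online policy. With $s$ slots per outlet, the best polynomial-time ratio known for general valuations is $O(\log s/\log\log s)$. We give a polynomial-time posted-price mechanism with ratio $O((\log\log s)^3)$ for all *monotone* valuations and any number of outlets. It is *universally truthful* and *ex-post individually rational*. For *aligned* valuations, which include concave functions of the charge received, we obtain ratio $O(\log\log s)$ in polynomial time. This is optimal up to an $O(\log\log\log s)$ factor unless NP has randomized quasi-polynomial-time algorithms.

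**KEYWORDS:** Resource Scheduling, Online Mechanism Design, Posted Prices, Philosopher Inequalities

## 1 INTRODUCTION

A driver who books a charger expects an outlet, a time and a price immediately. The operator must commit before seeing later requests, and one short booking can destroy a long and valuable interval. Drivers are also flexible: each accepts many intervals, at values that only the driver knows. Hotels and cloud providers face the same problem.

Anandanarayanan, Nath and Misra [1] give truthful-in-expectation mechanisms for the static version, where all requests are present together. They leave dynamic arrivals and matching lower bounds open. We address the dynamic problem when the operator has a demand forecast. We ask how close an efficient, truthful operator can come to one that has the same forecast, unlimited computation and honest customers.

### 1.1 Related Work

The first line of work is static. Bar-Noy et al. [5] round the time-indexed linear program within a factor of 2, and the method of Lavi and Swamy [17] makes such roundings truthful in expectation. This is the approach of [1].

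The second compares online policies with a *prophet* who sees all valuations. Chawla, Miller and Teng [8] obtain ratio $O(\log s/\log\log s)$ with bundle prices. Im and Wang [16] show that no online policy does better against the prophet.

The third uses the optimal online policy as the benchmark [7, 18]. The closest work is by Hu and Wu [15], who obtain constant ratios when each request names one interval and may use different outlets. For agents who can choose among arbitrary intervals, we know of no polynomial-time guarantee better than that of [8].

The fourth supplies our tools. We round on trees as Garg, Konjevod and Ravi [11] do. We use a tree of recursive decompositions as Grandoni, Laekhanukit and Li [12] do, and step-shaped load profiles as Bansal et al. [4] do. The latter two methods take quasi-polynomial time, and avoiding this is our main task. The conversion of policies into prices is due to Banihashem et al. [3], and our proof of it uses the type matching of [6, 14]. Our lower bound composes Feige's coverage gadget [9] recursively, following Halperin and Krauthgamer [13].

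### 1.2 Our Contributions

All results assume a known arrival order and independent, explicitly given distributions. All ratios are against the optimal online policy.

- For monotone valuations, we give a **polynomial-time** truthful mechanism with ratio $O((\log\log s)^3)$ (Theorem 2).
- For aligned valuations, we give a polynomial-time truthful mechanism with ratio $O(\log\log s)$ (Theorem 3).
- Even for aligned valuations on one outlet, efficient policies have ratio $\Omega(\log\log s/\log\log\log s)$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}N})$ (Theorem 1).

**Table 1: Polynomial-time ratios. Lower bounds use the assumption above.**

| Valuation | Outlets | Previous [8] | This paper | Lower bound |
|---|---|---|---|---|
| Monotone | any | $O(\frac{\log s}{\log\log s})$ | $O((\log\log s)^3)$ | $\Omega(\frac{\log\log s}{\log\log\log s})$ |
| Aligned | any | $O(\frac{\log s}{\log\log s})$ | $O(\log\log s)$ | $\Omega(\frac{\log\log s}{\log\log\log s})$ |

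Two ideas give polynomial time. For Theorem 2, we extract from the optimal policy a fixed set of offers that can be divided recursively using only $O((\log\log s)^2)$ bits per division. For Theorem 3, the random thinning needed to avoid conflicts is also used to shorten the histories that a linear program must remember.

## 2 PRELIMINARIES

### 2.1 Model

Each outlet has $s$ slots. A *good* is a slot at an outlet, and a *bundle* is an interval of goods at one outlet. Agents arrive in a known order, which they cannot change. Each independently draws a type from its own finite list. Type $a$ has probability $p_a>0$ and a nonnegative valuation $\theta_a$, given as a table and monotone under inclusion. We fix a linear order on all types that extends the arrival order. "Earlier" and "time" refer to this order.

A *dyadic block* is a bundle with slots $j2^i+1,\dots,(j+1)2^i$. A valuation is *aligned* if every bundle contains a dyadic block worth at least a quarter as much. Every interval contains a dyadic block of at least a quarter of its length. So a driver is aligned if its value is a nondecreasing concave function, zero at zero, of the charge delivered during its stay at an outlet-specific rate.

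A set of goods is *free* if none of them has been allocated. A *policy* sees each type on arrival and irrevocably allocates a free bundle or nothing. A *mechanism* sees reports instead and also charges payments. Utilities are quasi-linear.

By adding worthless slots, we assume that $s$ is a power of two exceeding a large constant. Put $L=\log_2s+1$.

### 2.2 Design Desiderata

**Definition 1 (Approximation).** OPT is the largest expected welfare of any policy. Ratio $\alpha$ means expected welfare at least $\mathrm{OPT}/\alpha$.

**Definition 2 (Universal truthfulness).** For every outcome of the coins and all reports of the others, a truthful report maximizes each agent's utility.

**Definition 3 (Ex-post individual rationality, IR).** A truthful agent never has negative utility.

## 3 PROBLEM SETUP

OPT is attained by a deterministic policy. When an agent arrives, such a policy *proposes* to each of that agent's types $a$ the bundle $I_a$ it would receive, if any. The proposal has *mass* $p_a$. The policy's welfare is $\mathbb E\sum_ap_a\theta_a(I_a)$.

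**Lemma 1.** *Fix a set $J$ of goods. Let $Y_J$ be the mass of the proposals that meet $J$ and are made while $J$ is free. Then $\mathbb EY_J\le1$ and $\Pr[Y_J>y]\le e^{1-y}$.*

Proofs omitted from the main text are in Appendix A. The next lemma lets us set incentives aside.

**Lemma 2 ([3]).** *A policy can be converted, with polynomial overhead and no loss of expected welfare, into a universally truthful, ex-post IR posted-price mechanism.*

An *offer* is a triple $e=(a,v,I)$ with $0\le v\le\theta_a(I)$. It has mass $p_e=p_a$ and *weight* $w_e=p_av$. In a collection $X$ of offers, rank the offers of each type by $v$, breaking ties arbitrarily. The *congestion* of $e$ is $d(e)=d_1(e)+d_2(e)$, where

- $d_1(e)$ is the number of offers of the same type that outrank $e$;
- $d_2(e)$ is the mass of earlier offers whose bundles meet $I$.

A random $X$ has *value $V$ and congestion $\kappa\ge1$* if $\mathbb E\sum_{e\in X}w_e=V$ and $\mathbb E\sum_{e\in X}w_ed(e)\le\kappa V$.

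**Lemma 3.** *Such an $X$ gives a policy with welfare at least $V/(4\kappa)$.*

*Proof.* Retain each offer independently with probability $q=1/(2\kappa)$. Give the arriving type the bundle of its top retained offer, if that bundle is free. Suppose $e$ is retained and its type arrives. By a union bound, it goes unserved with probability at most $qd(e)$. Hence the welfare is at least $qV-q^2\kappa V$. ∎

## 4 MONOTONE VALUATIONS

We first show that some dependence on $s$ is necessary.

**Theorem 1.** *Even for one outlet and aligned valuations, approximating OPT within any constant is NP-hard. For some $c>0$, no quasi-polynomial-time policy has ratio $c\log\log s/\log\log\log s$ on these instances for all large $s$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}N})$.*

### 4.1 Mechanism for multiple outlets

**Theorem 2.** *For monotone valuations, Algorithm 1 runs in polynomial time, is universally truthful and ex-post IR, and has ratio $O((\log\log s)^3)$.*

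> **Algorithm 1: Reservation mechanism**
> 1. Shorten the horizon using Lemma 9.
> 2. Solve LP (1) and its dual.
> 3. With probability $1/2$, draw offers $X$ using Lemma 4. Otherwise build the tokens and decision trees, solve LP (3), and sample $X$ from it.
> 4. Turn $X$ into a policy (Lemma 3), translate it to the original instance, and price it (Lemma 2).

We first analyze Steps 2–4 without shortening the horizon.

**Highly flexible demand.** Put $K=L(L+1)^2$, and let $\Lambda$ be the optimum of

$$
\begin{aligned}
\max_{x\ge0}\ &\sum_{a,I}p_a\theta_a(I)x_{a,I}\\
\text{s.t. }&\sum_Ix_{a,I}\le1,\qquad \sum_a\sum_{I\ni c}p_ax_{a,I}\le1,\qquad \sum_{I\ni c}x_{a,I}\le\frac1K ,
\end{aligned}\tag{1}
$$

for all types $a$ and goods $c$. The last constraint forces each type to spread out.

**Lemma 4.** *Offers of value at least $\Lambda/12$ and congestion 3 can be sampled in polynomial time.*

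This suffices unless $\Lambda\le\mathrm{OPT}/24$, which we now assume.

**Anchors.** An optimal dual solution consists of nonnegative $u_a,\mu_c,z_{a,c}$. With $Z_a=\sum_cz_{a,c}$, it satisfies

$$
\theta_a(I)\le u_a+\mu(I)+z_a(I),\qquad \sum_ap_a\Big(u_a+\frac{Z_a}K\Big)+\sum_c\mu_c=\Lambda. \tag{2}
$$

List the goods in order, outlet by outlet. For each power of two $v\in(Z_a/(2K),2Z_a]$, create an *anchor* $(a,v,c)$ at each good $c$ where the running sum of $z_a$ reaches or passes a new positive multiple of $v/2$. The anchor has mass $p_a$ and weight $p_av$.

Every bundle with $z_a(I)\ge v/2$ contains an anchor for $(a,v)$, and there are at most $2Z_a/v$ such anchors. Thus each type has $\operatorname{poly}(L)$ anchors. Their total weight over all types is
$$W=O(K\log K)\Lambda\le\operatorname{poly}(L)\,\mathrm{OPT}.$$

We use parameters $\delta=L^{-c_1}$, $H=\lceil c_2\log L\rceil$ and $\varepsilon=L^{-c_3}$. The integer constants $c_1,c_2,c_3$ are chosen sufficiently large, in that order.

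**Tokens.** Let $W_k$ be the anchor weight on outlet $k$, and ignore outlets with $W_k=0$. Give good $c$ the width
$$\omega(c)=\frac1s+\frac{\text{weight of the anchors at }c}{W_k}.$$
Lay the outlet's goods along $[0,2]$ with these widths. For a bundle $I$, let $\eta$ be the power of two in $(\delta\omega(I)/2,\delta\omega(I)]$. Round both ends of $I$ outward to multiples of $\eta$. The goods lying entirely in the result form the *hull* $\hat I$. Then $I\subseteq\hat I$ and $\omega(\hat I\setminus I)\le2\delta\omega(I)$.

The bundles through a given good have $O(L/\delta^2)$ distinct hulls. Indeed, there are $O(L)$ choices of $\eta$, and then $O(1/\delta)$ choices for each end.

A *token* is an anchor $(a,v,c)$ together with the hull of some bundle through $c$. It inherits the anchor's mass and weight. Its *candidates* are the offers $(a,v,I)$ where $I$ contains $c$ and lies in the token's hull. Each type has $\operatorname{poly}(L)$ tokens, and the total token weight is at most $\operatorname{poly}(L)\,\mathrm{OPT}$. These bounds do not depend on $\varepsilon$. The anchor and hull of a candidate are those of its token.

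**Lemma 5.** *Let $\Pi$ be a deterministic policy with welfare at least $\mathrm{OPT}/4$. There is a set $O$ of candidates, at most one per type and using only bundles that $\Pi$ may propose, such that $w(O)\ge\mathrm{OPT}/24$ and:*

1. *the members whose hulls contain any given good have mass at most $H$;*
2. *for each $e\in O$, the earlier members anchored in its bundle have mass at most $H$.*

**A linear program on decision trees.** We search for such offers with one tree per outlet. A *node* has a set of tokens and several *options*. Each option has a possibly empty set of *admissible* candidates of those tokens. It has either no children or two child nodes, which receive disjoint subsets of the tokens.

There is a variable $y_o\ge0$ for each option and $x_{o,e}\ge0$ for each candidate admissible there. Let $x(o,a)$ be the sum of $x_{o,e}$ over candidates of type $a$. Let $x^\downarrow(o,a)$ be the sum of $x(o',a)$ over options $o'$ strictly below $o$. For a parameter $\gamma\le1$, solve

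$$
\begin{aligned}
\max\ &\sum_{o,e}w_ex_{o,e}\\
\text{s.t. }&\sum_{o\text{ at }u}y_o=y_{\text{parent}(u)}\quad\text{for each node }u\text{ (right side 1 at a root)},\\
&x(o,a)\le y_o,\qquad x^\downarrow(o,a)\le\gamma y_o,\qquad \sum_ox(o,a)\le\gamma,
\end{aligned}\tag{3}
$$

together with budget constraints. A *budget* $b$ at $o$, on a set of pairs $(o',e)$ at or below $o$, is the constraint $\sum p_ex_{o',e}\le by_o$.

To sample, start at every root and choose an option $o$ with probability proportional to $y_o$. For each type independently, output at most one admissible candidate, choosing $e$ with probability $x_{o,e}/y_o$. Continue independently in the children. The sampled offers have the LP's value, and each budget bounds an expected mass conditional on its option.

**Lemma 6.** *If each type has at most $k$ tokens and the LP value is $V$, then $\mathbb E\sum_{e\in X}w_ed_1(e)\le\gamma(2+\log_2k)V$.*

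**The trees.** Take $\gamma=1$ and $\Delta=\lceil\log_{4/3}(2s+1)\rceil$. A root holds all tokens of its outlet.

Consider a node with token set $Q$. Any ordered list of total weight at most $3w(Q)$ can be cut greedily into $O(1/\varepsilon)$ consecutive *segments*, each a single item or of weight at most $\varepsilon w(Q)$. Cut $Q$ this way in time order. Also cut the goods, weighting a good by the tokens of $Q$ that have their anchor or a hull end there.

The node has one *stop* option, with no children. At depth less than $\Delta$ it also has *split* options, with no admissible candidates. A split chooses an interval $G$ that is a union of segments of goods, and a suffix $F$ of the time segments. Its children receive
$$Q_{\rm in}=\{\tau\in Q:\ \text{hull}(\tau)\subseteq G,\ \text{or }\tau\in F\text{ is anchored in }G\},\qquad Q_{\rm out}=Q\setminus Q_{\rm in}.$$

The split also chooses budgets for five lists. A candidate with type $a$ and bundle $[l,r]$ determines a prefix $P_j$ of list $j$.

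| $j$ | Tokens | Order | Prefix $P_j$ |
|---|---|---|---|
| 1 | $Q_{\rm out}$, hull starts before $G$ | decreasing hull end | end $\ge l$ |
| 2 | $Q_{\rm out}$, hull ends after $G$ | increasing hull start | start $\le r$ |
| 3 | $Q_{\rm in}$ | time | earlier than $a$ |
| 4 | $Q_{\rm in}$ | increasing hull start | start $\le r$ |
| 5 | $Q_{\rm in}$ | decreasing hull end | end $\ge l$ |

Cut each list into segments. For each list, the split chooses $b_1\le b_2\le\cdots$, each either $\infty$ or of the form $2^t/\Delta\le400H$ with $t\in\mathbb Z_{\ge0}$. It places budget $b_i$ on the candidates of tokens in the first $i$ segments.

Let $\beta(P)=b_i$ if prefix $P$ ends in segment $i$, and let $\beta(\emptyset)=0$. The split *charges*

- an inner candidate $\beta(P_1)+\beta(P_2)$ if its bundle lies in $G$, and $\infty$ otherwise;
- an outer candidate $\min\{\beta(P_3),\beta(P_4),\beta(P_5)\}$.

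A candidate is admissible at a stop if its charges along the path total at most $400H$. Each stop places budget $96H$ on its candidates.

A budget sequence is monotone and takes $O(\log L)$ possible values. So a node has $(1/\varepsilon)^{O(\log L)}$ options, and each tree has size $2^{O(L\log^2L)}$.

**Lemma 7.** *For these trees, LP (3) has value at least $\mathrm{OPT}/192$.*

**Lemma 8.** *The sampled offers have congestion $O(\log L)$.*

*Proof.* Condition on $e$ being output at a given stop. Other types at that stop have expected mass at most $96H$. Every other offer on the outlet is output on the opposite side of some split on the path. The sampling on that side is unaffected by the conditioning, given the split.

Consider an earlier offer there that meets the bundle of $e$. If $e$ is inner, the other hull is not contained in $G$, so its token lies in $P_1\cup P_2$. If $e$ is outer, that token lies in each of $P_3,P_4,P_5$. In both cases the split's charge bounds the expected mass of these offers. Thus the conditional expectation of $d_2(e)$ is at most $496H$. Lemma 6 handles $d_1$. ∎

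Steps 2–4 therefore give ratio $O(\log L)$ in time $2^{O(L\log^2L)}$ times a polynomial in the input size. The ratio does not depend on the number of outlets, which the next step exploits.

### 4.2 Shortening the horizon

**Lemma 9.** *For any integer $\lambda\ge1$, one can sample in polynomial time an instance with $2\lceil s^{1/\lambda}\rceil$ slots per outlet and expected online optimum at least $\mathrm{OPT}/(8\lambda)$. Its policies translate to the original instance without loss.*

Take $\lambda=\lceil\log_2^2L\rceil$. The new instance has parameter $L'=O(1+L/\lambda)$, so its trees have size $2^{O(L)}=\operatorname{poly}(s)$. The ratio is $O(\lambda\log L)=O(\log^3L)$. With Lemma 2, this proves Theorem 2. ∎

## 5 ALIGNED VALUATIONS

**Theorem 3.** *For aligned valuations and any number of outlets, there is a polynomial-time, universally truthful, ex-post IR mechanism with ratio $O(\log\log s)$.*

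*Proof.* We run Algorithm 1 without Step 1 and with different trees. Again we may assume $\Lambda\le\mathrm{OPT}/24$.

Simulate the optimal policy, but hand out only the best dyadic block inside each bundle. This earns at least $\mathrm{OPT}/4$, so Lemma 5 gives a set $O$ of offers on dyadic blocks. Redefine a token as an anchor $(a,v,c)$ together with a dyadic block $J\ni c$ satisfying $\theta_a(J)\ge v$. Its only candidate is $(a,v,J)$. Each anchor has at most $L$ tokens.

*The trees.* Put $\gamma=1/H$. Each node corresponds to a block $J$, starting with the whole outlet. Unless $J$ is a single good, every option leads to the two halves of $J$. Cut the tokens on $J$ into time segments, relative to their own total weight.

One option *skips* $J$. Each other option *activates* $J$ with a nonempty prefix of the segments and a number $b\in\{1/L,2/L,\dots,1\}$. It admits the candidates in that prefix, with budget $b$. It also places budget 1 on the candidates strictly below that are earlier than the prefix's last token.

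Along any path we allow at most $8\gamma L+1$ activations, whose numbers $b$ must sum to at most 9. Since $\gamma\log(L/\varepsilon)=O(1)$, a tree has size
$$O(s)\cdot2^L\cdot(L/\varepsilon)^{O(\gamma L+1)}=\operatorname{poly}(s).$$

*Congestion.* Condition on an output offer and its path. Other types on its block and on ancestor blocks have expected mass at most 9. Earlier offers on smaller blocks inside it have expected mass at most 1. By Lemma 6, the congestion is $10+O(\gamma\log L)=O(1)$.

*Value.* On each block, find the last segment used by $O$. If it is a single token, end the prefix there. Otherwise delete that segment's members from $O$ and end the prefix just before it. This deletes at most an $\varepsilon$ fraction of the total token weight, and so at most half of $w(O)$.

Let $m_J\le H$ be the remaining mass on $J$. Act independently on the blocks with $m_J>0$:

- If $m_J\le1$, activate $J$ with probability $\gamma$ and output all its members. Take $b$ to be $m_J$ rounded up.
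- If $m_J>1$, activate $J$ and output each member with probability $\gamma$. Take $b$ to be $\gamma m_J$ rounded up.

Going from the top down, skip any activation that would break a path limit. The resulting probabilities satisfy (3), because each member is output with probability at most $\gamma$ given any option above it. The budgets on earlier candidates hold by Lemma 5(2), since $\gamma H=1$.

By Lemma 5(1), the proper ancestors of a block attempt at most $\gamma L+H\le2\gamma L$ activations in expectation. Their numbers $b$ have expected sum at most $\gamma H+1=2$. By Markov's inequality, both limits leave room for the block with probability at least $1/2$, independently of its own coins. Hence the LP value is at least $\gamma w(O)/4=\Omega(\mathrm{OPT}/\log L)$. Lemmas 2 and 3 finish the proof. ∎

## 6 CONCLUSION

Under the assumption of Theorem 1, the best polynomial-time ratio against the online optimum is $(\log\log s)^{\Theta(1)}$, and posted prices attain it. For aligned valuations the exponent is $1-o(1)$. For general monotone valuations we have only placed it between $1-o(1)$ and 3. Closing this gap, and handling unknown arrival orders, remain open.

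## A SUPPLEMENTARY MATERIAL

### A.1 Proof of Lemma 1

Let $q_i\le1$ be agent $i$'s contribution to $Y_J$. Given the past, $q_i$ is the probability that $J$ stops being free at this arrival. Hence $\mathbb EY_J\le1$.

Since $(1-q)e^q\le1$, the process $\mathbf 1[J\text{ is free after }i]\,e^{q_1+\dots+q_i}$ is a nonnegative supermartingale starting at 1. If $Y_J>y$, it exceeds $e^{y-1}$ just before the last arrival at which $J$ is free. The maximal inequality gives the tail bound. ∎

### A.2 Proof of Lemma 2

Fix the policy's coins and run it on surrogate types. At an arrival, let $I_b$ be its proposal to type $b$. Maximize $\sum_{a,b}f_{ab}\theta_a(I_b)$ over $f\ge0$ with row sums at most $p_a$ and column sums at most $p_b$. Values are nonnegative, so an optimum can be completed to make all these sums exact. Duality gives $u_a,\pi_b\ge0$ with $u_a+\pi_b\ge\theta_a(I_b)$, and equality whenever $f_{ab}>0$.

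Post $I_b$ at price $\pi_b$, and allow leaving for free. For report $a$, draw the surrogate $b$ with probability $f_{ab}/p_a$ and sell $I_b$. Every possible draw maximizes the reported utility, at $u_a\ge0$. An unlisted report receives its best menu entry and the corresponding surrogate, or an arbitrary surrogate if it leaves.

The menu depends only on earlier reports, which gives universal truthfulness and IR. Under truthful reports, the surrogates are independent and have the original distributions. The diagonal $f_{aa}=p_a$ is feasible, so no welfare is lost. ∎

### A.3 Proof of Lemma 4

Take an optimal solution $x$ of (1). On each outlet build a binary search tree on the goods with at most $L$ levels. Assign each bundle to the highest good $z$ it contains. The bundle lies in the range of the subtree of $z$.

Fix $z$. Let $\Phi(c)\le1$ be the sum of $p_ax_{a,I}$ over its bundles that start at or before $c$. Mark the first good of the range, and the first good at which $\Phi$ reaches each of $1/L,\dots,1$. Round each left end down to a mark. This raises the load of any good by at most $1/L$. Treat right ends symmetrically.

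Call the rounded intervals *cells*. There are at most $(L+1)^2$ cells for each $z$. Each good lies in at most $L$ ranges, so its total load is now at most 2.

Let $x_{a,C}$ be the sum of the $x_{a,I}$ rounded to cell $C$. These bundles share a good, so $x_{a,C}\le1/K$. Put $q_C=1/K+\sum_ap_ax_{a,C}$. Then $\sum_{C\ni c}q_C\le3$ for every good $c$.

We use the standard contention rule for intervals [10]. Select each cell independently with probability $q_C/6$. Keep it if no other selected cell contains its first good. A selected cell is kept with probability at least $1/2$, and kept cells are disjoint.

In each kept cell, output each assigned offer $(a,\theta_a(I),I)$ independently with probability $x_{a,I}/q_C$. The value is at least $\Lambda/12$. Given an output offer, its own cell contributes at most 1 in expectation to each of $d_1$ and $d_2$. Other cells contribute at most $1/6$ to $d_1$ and nothing to $d_2$. ∎

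### A.4 Proof of Lemma 5

Consider the proposals of positive value in a random run of $\Pi$. Delete those with $z_a(I)<\theta_a(I)/2$ or $\theta_a(I)<Z_a/K$. Each has value at most $2(u_a+\mu(I)+Z_a/K)$. By (2) and Lemma 1, the expected loss is at most $2\Lambda\le\mathrm{OPT}/12$.

Round each remaining value down to a power of two $v$. Then $Z_a/(2K)<v\le2Z_a$ and $z_a(I)\ge v/2$, so $I$ contains an anchor for $(a,v)$. Attach one such anchor and the hull $\hat I$. The resulting candidates have expected weight at least $\mathrm{OPT}/12$.

Put $h=(H-2)/3$. We make five further deletions on each outlet $k$.

**(a)** Delete candidates anchored at a good $c$ with $Y_{\{c\}}>h$. The expected loss is at most $e^{1-h}W_k$.

**(b)** Let $m(c)$ be the mass of candidates with $c\in\hat I\setminus I$. Then
$$\mathbb E\sum_c\omega(c)m(c)\le2\delta\sum_c\omega(c)\,\mathbb EY_{\{c\}}\le4\delta .$$
Delete candidates anchored where $m(c)>1$. The expected loss is at most $4\delta W_k$.

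**(c)** Delete candidates with $v<\delta W_k/s$. The expected mass of all proposals on the outlet equals its expected number of sales, which is at most $s$. The expected loss is at most $\delta W_k$.

**(d)** For each of the $O(L)$ values $v\in[\delta W_k/s,W_k]$, list the anchors of value $v$ from left to right. Cut the list into *groups* of mass in $[1/\delta,1/\delta+1)$ and a remainder of mass below $1/\delta$. Let $U_0$ be the union of the remainders.

The *span* of a set of anchors is the smallest bundle containing them. Delete a candidate if it was proposed while its group's span was free. By Lemma 1, a group loses expected weight at most $v$, which is at most $\delta$ times its weight. The total is at most $\delta W_k$. Groups that span a single good lose all their candidates.

**(e)** For any other group $\Gamma$, let $U(\Gamma)$ be the union of the groups whose spans meet that of $\Gamma$ and are at least as long. Spans of one value overlap only at their ends, so $U(\Gamma)$ has at most three groups of each value. Thus $U(\Gamma)$ and $U_0$ have mass $O(L/\delta)$.

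Call an anchor set $U$ *crowded* if, at some arrival, some free bundle $I$ has the following property: the candidates proposed up to and including that arrival, with anchors in $U$ that lie in $I$, have mass above $h$.

Cut $U$ from left to right into pieces of mass in $[1,2)$ and a lighter remainder. The anchors in $I$ form a run of whole pieces and at most two partial pieces. Each anchor carries at most one candidate. So if $U$ is crowded, the span $J$ of some run has $Y_J>h-4$. By Lemma 1 and a union bound over runs, this has probability $O((L/\delta)^2e^{-h})$.

Delete the candidates of $\Gamma$ if $U(\Gamma)$ is crowded, and those of $U_0$ if $U_0$ is crowded.

The five deletions lose $O(\delta+(L/\delta)^2e^{-h})W\le\mathrm{OPT}/24$ in expectation. Fix a run whose surviving set $O$ has weight at least $\mathrm{OPT}/24$.

*Property 1.* By (a) and (b), a surviving anchor lies in hulls of mass at most $h+1$. Consider the survivors whose hulls contain a good $c$. Those anchored at or left of $c$ all contain the rightmost of their anchors in their hulls. The other side is symmetric, so the total mass is at most $2h+2\le H$.

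*Property 2.* Fix $e\in O$ with bundle $I$, and consider the earlier survivors anchored in $I$. The bundle $I$ was free whenever one of them was proposed. Those with $v>W_k$ have mass at most 1. Those in $U_0$ have mass at most $h$.

By (d), each of the others belongs to a group whose span is not inside $I$, and so contains an end of $I$. Among these groups at a given end, take $\Gamma$ with the shortest span. All of them lie in $U(\Gamma)$, which is not crowded because $\Gamma$ has a survivor. Each end thus contributes at most $h$. The total is at most $3h+1\le H$. ∎

### A.5 Proof of Lemma 6

Fix a type and a threshold $t$. Let $N$ count its output offers with $v\ge t$. We claim that, within a reached node holding $k'\ge1$ tokens of this type,
$$\mathbb E\binom N2\le\gamma(1+\log_2k')\,\mathbb EN.$$

Condition on an option. Let $m_0,m_1,m_2$ be the expected counts at the option and in its two children. The three counts are independent, the first is at most 1, and $m_1+m_2\le\gamma$. Name the children so that the first holds at most $k'/2$ of the tokens. By induction,
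$$\mathbb E\binom N2\le\gamma m_1\log_2k'+\gamma m_2(1+\log_2k')+m_0(m_1+m_2)+m_1m_2 .$$
The last two terms total at most $\gamma(m_0+m_1)$, which proves the claim.

Outlets are independent and the overall mean is at most $\gamma$. So pairs on different outlets add at most $\gamma\,\mathbb EN$. Finally, for this type, $\sum_ev_ed_1(e)=\int_0^\infty\binom N2\,dt$ and $\sum_ev_e=\int_0^\infty N\,dt$. Multiply by $p_a$ and sum over types. ∎

### A.6 Proof of Lemma 7

Take $O$ from Lemma 5 for an optimal policy. We build an integral solution of (3), one outlet at a time.

**Step 1: a tree of gaps.** Make each $e\in O$ a *marker* independently with probability $p_e/(4H)$. In time order, each marker removes its anchor good from the outlet. A *gap* is a maximal interval of remaining goods at some moment. The gaps form a tree under inclusion, with at most $2s+1$ vertices and at most two children per vertex.

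A gap is *born* at the marker that creates it. It *dies* at the first marker anchored in it, if there is one. Let $R(g)$ be the members anchored in gap $g$ that precede its death.

Call $e$ *intact* if neither it nor any earlier member anchored in its bundle is a marker. By Lemma 5(2), this fails with probability at most $(H+1)/(4H)\le1/2$.

For intact $e$, let $g$ be the gap containing its bundle at its time. Let $g'$ be the smallest gap containing its hull. Its *home* $g_e$ is $g'$ if its hull lies in $g$, and $g$ otherwise. The home contains its bundle and does not die before $e$. Since intersecting gaps are nested, every non-root gap $G^*$ satisfies

$$
g_e\subseteq G^*\iff \text{hull}(e)\subseteq G^*,\ \text{ or }e\text{ is anchored in }G^*\text{ and is later than its birth}. \tag{4}
$$

We next bound the mass of $R(g_e)$. A *scan* inspects members in a given order until it finds a marker. In any adaptive inspection, the expected mass inspected is $4H$ times the expected number of markers found.

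Three scans cover $R(g)$. Scan the members earlier than $e$ leftward and rightward from its anchor, which determines $g$. Then scan those anchored in $g$ forward in time from $e$.

Three scans also cover $R(g')$. Scan the members anchored in the hull in time order, which finds the death of $g'$. Then scan the members preceding that death leftward and rightward from the hull.

The six scans inspect expected mass at most $24H$. So, with probability at least $1/4$, $e$ is intact and $p(R(g_e))\le96H$. Fix markers for which the set $O'$ of such members has weight at least $w(O)/4$.

**Step 2: choosing splits.** At each node we maintain a connected piece of the gap tree, and members of $O'$ whose homes lie in that piece. If the piece is one gap $g$, we stop. Its members lie in $R(g)$, so they respect the budget $96H$.

Otherwise, some edge divides the piece into parts with at most $3/4$ of its vertices each, because degrees are at most 3. Depth $\Delta$ therefore suffices. Let $G^*$ be the lower end of that edge. Let $G$ be the union of the segments meeting $G^*$. Let $F$ consist of the time segments entirely later than the birth of $G^*$.

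Discard members with an anchor or hull end in $G\setminus G^*$. Also discard those that are later than the birth but outside $F$. Only three non-singleton segments are involved, so the loss is at most $3\varepsilon w(Q)$. By (4), a remaining member is inner exactly when its home lies in $G^*$.

**Step 3: choosing budgets.** For each list, let $m(P)$ be the mass of these remaining members in prefix $P$. Let $m_i$ be their mass in the first $i$ segments, with $m_0=0$. Discard the members in every non-singleton segment $i$ with
$$m_{i-1}\le96H\quad\text{and}\quad m_i>2m_{i-1}+1/\Delta .$$
There are $O(\log(\Delta H))=O(\log L)$ such segments. After doing this for all five lists, choose each $b_i$ as the least allowed value covering the surviving mass.

Suppose $P$ ends in segment $i$ and $m(P)\le96H$. The surviving mass in the first $i$ segments is at most $m(P)$ if segment $i$ is a singleton or was discarded. Otherwise it is at most $2m(P)+1/\Delta$. Hence

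$$\beta(P)\le4m(P)+2/\Delta. \tag{5}$$

**Step 4: admissibility.** Let $e$ survive to a stop, with bundle $[l,r]$. Let $A_l$ and $A_r$ be the members of $O$ whose hulls contain $l$ and $r$ respectively. Each has mass at most $H$. At each split on the path, consider the members counted by $m(\cdot)$.

- If $e$ is inner, then $[l,r]\subseteq g_e\subseteq G$. The members in $P_1$ lie in $A_l$, and those in $P_2$ lie in $A_r$.
- If $e$ is outer and its bundle meets $G^*$, then $g_e\supseteq G^*$. Inner members are anchored in $G^*$, so those in $P_3$ lie in $R(g_e)$.
- If $e$ is outer and its bundle is left of $G^*$, the members in $P_4$ lie in $A_r$. If it is right of $G^*$, those in $P_5$ lie in $A_l$.

Each prefix just named lies on the side opposite to $e$. These sides are disjoint for different splits on the path. The prefix masses therefore total at most $2H+96H$, and each is at most $96H$. By (5), the total charge is at most $392H+4\le400H$. So $e$ is admissible.

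**Step 5: value.** The chosen nodes at one depth have disjoint token sets. All discards in Steps 2 and 3 thus cost an $O(\varepsilon\Delta\log L)$ fraction of the total token weight. This is at most $\mathrm{OPT}/192$ by the choice of $c_3$. Over all outlets, $w(O')\ge\mathrm{OPT}/96$. There is at most one survivor per type, so the survivors give a feasible solution of value at least $\mathrm{OPT}/192$. ∎

### A.7 Proof of Lemma 9

Let $t=\lceil s^{1/\lambda}\rceil$. Choose $j\in\{0,\dots,\lambda-1\}$ uniformly and put $\ell=t^j$. Divide each outlet into cells of $\ell$ goods, padding where necessary. In each cell, independently designate the first or the last good at random. Group the cells into runs of $2t$, with a uniformly random offset.

Keep a bundle if its length is in $[\ell,t\ell]$, it contains the designated good of every cell it meets, and it lies in one run. The first condition holds with probability at least $1/\lambda$. Given it, the bundle meets at most $t+1$ cells. At most two of them are met partially, each in a prefix or suffix. So the other two conditions hold independently with probabilities at least $1/4$ and $1/2$.

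Make each run an outlet and each cell a slot. Value an interval of cells at the best kept bundle inside it. Any policy for this instance translates back by delivering that bundle. Conversely, disjoint kept bundles meet disjoint sets of cells, because of the designated goods. Simulating the optimal policy and serving only kept bundles therefore earns at least $\mathrm{OPT}/(8\lambda)$ in expectation. ∎

### A.8 Proof of Theorem 1

Notation in this proof is local. Fix an integer $h\ge2$, and put $q=h^2$ and $\epsilon=1/h^2$.

We use Label Cover [2, 19] in its regular form [9]. For $\eta\in(0,1/2)$, a 3SAT formula of size $N$ reduces in time $N^{O(\log(1/\eta))}$ to a biregular bipartite graph with label sets of size $\operatorname{poly}(1/\eta)$. Each edge has a projection $\pi$ from left labels to right labels. If the formula is satisfiable, some labeling satisfies all projections. Otherwise none satisfies more than an $\eta$ fraction. Let $U$ be the left side, with $|U|\ge N$, and let $\mathbb Z_R$ be its label set.

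**Step 1: a coverage gadget.** Put $k=1+2/\epsilon$ and $\eta=(\epsilon/(4k^2))^3$. A random *element* $e$ consists of a uniform right vertex $w$, independent uniform neighbors $u_1,\dots,u_k$, and a uniform map $g$ from right labels to $\{1,\dots,k\}$. The pair $(u,\ell)$ *covers* $e$ if $u=u_j$ and $g(\pi_{uw}(\ell))=j$ for some $j$. This has probability at most $1/|U|$. The pairs of a satisfying labeling cover every element.

Suppose the formula is unsatisfiable. For $f:U\times\mathbb Z_R\to[0,1]$ and $Y=\mathbb E_u\sum_\ell f(u,\ell)$, we claim

$$\mathbb E_e\Big[1-\prod_{(u,\ell)\text{ covers }e}(1-f(u,\ell))\Big]\le1-e^{-Y}+\epsilon(1+Y). \tag{6}$$

Put each $\ell$ in a list $A(u)$ independently with probability $f(u,\ell)$. The left side of (6) is the probability that the listed pairs cover $e$.

Say that indices $j\ne j'$ *collide* if the projected lists of $u_j$ and $u_{j'}$ intersect. A collision with both lists of size at most $t$ has probability at most $t^2\eta$. To see this, label each $u$ randomly from its list, and label $w$ by projecting a random label from a random neighbor's list. With $t=\eta^{-1/3}$ and Markov's inequality, some pair collides with probability at most $k^2\eta^{1/3}(1+2Y)$.

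Without collisions, $e$ is uncovered with probability at least $(1-1/k)^{\sum_j|A(u_j)|}$ over $g$. By Jensen's inequality, this expression has mean at least $(1-1/k)^{kY}\ge e^{-Y}-Y/(k-1)$. This proves (6).

**Step 2: recursion.** We define complete trees $\mathcal G_0,\dots,\mathcal G_h$ in which children are indexed by $U\times\mathbb Z_R$. Certain levels are *request levels*, and these are ordered in time. Each has a distribution over *requests*, which are sets of nodes on that level.

The tree $\mathcal G_0$ has one level below its root. Its request is a uniformly random single node.

In $\mathcal G_i$, the first level has no requests. Below it come $Rq$ *bands*, indexed from top to bottom by $(c,j)\in\{0,\dots,R-1\}\times\{1,\dots,q\}$ in lexicographic order. We call $c$ the *color*. Each node just above a band roots a copy of $\mathcal G_{i-1}$ in that band. Larger colors are earlier in time. Within a color, smaller $j$ is earlier. Within a band, the order is that of $\mathcal G_{i-1}$.

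To draw a request at a level in band $(c,j)$, first draw an element $e$. For each pair $(u,\ell)$ covering $e$, independently choose a uniform copy in this band below the first-level node $(u,\ell-c)$. Draw a request in that copy at the given level. The request is the union of these parts.

A *plan* is a set of nodes on request levels in which no member has a descendant member that is earlier in time. Its *value* is the probability that it meets a request drawn at a uniform request level.

Suppose $\ell^*$ is a satisfying labeling. Below each first-level node $(u,\sigma)$, use the plan for $\mathcal G_{i-1}$ in all copies of color $\ell^*(u)-\sigma$. In $\mathcal G_0$, take all leaves. By induction this is a plan of value 1.

Now suppose the formula is unsatisfiable, and let $y_i$ be the largest value of a plan in $\mathcal G_i$. For a plan, let $\rho$ be the probability that a uniform root-to-leaf path meets it. We prove by induction that its value is at most $\rho$, and that

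$$y_i\le1-e^{-y_{i-1}}+3\epsilon. \tag{7}$$

The first claim is immediate for $\mathcal G_0$. In $\mathcal G_i$, let $a_{c,j}\le\rho_{c,j}$ be the value and hitting probability of the plan within the copy that the random path enters in band $(c,j)$.

At a given request level, let $f(u,\ell)$ be the probability that the part drawn for $(u,\ell)$ meets the plan. The average of the corresponding $Y$ over request levels is
$$\bar Y=\frac1q\,\mathbb E\sum_{c,j}a_{c,j}.$$
By a union bound, the plan's value is at most $\bar Y$. A path can meet the plan in only one color, and so in at most $q$ bands. Hence $\bar Y\le\rho\le1$, which proves the first claim.

The bands up to and including the first hit contribute at most $\mathbb E\sum_{c,j}\rho_{c,j}\mathbf 1[\text{no hit in a previous band}]=\rho$ to $\mathbb E\sum a_{c,j}$. After the first hit, copies of other colors on the path contain no plan nodes. Copies of the same color contribute at most $qy_{i-1}$. Thus $\bar Y\le y_{i-1}+1/q$. Now (6) and concavity give (7).

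The map $z\mapsto1-e^{-z}$ is increasing, 1-Lipschitz, and at most $2z/(2+z)$ for $z\ge0$. Iterating (7) gives $y_h\le2/(h+2)+3h\epsilon\le5/h$.

**Step 3: the scheduling instance.** The tree $\mathcal G_h$ has depth $D=h^{O(h)}$ and degree $B=|U|R$. A request has at most $(kR)^h$ nodes. So there are $n_0\le N^{h^{O(h)}}$ possible requests $Q$, and their probabilities $w_Q$ can be computed within the same bound. Put $p=1/(2n_0)$ and $T=hDB^D/p$.

Divide one outlet recursively, $D$ times, into $2^{\lceil\log_2(BT)\rceil}$ equal parts. Name $BT$ of the parts in each division. This gives a dyadic block $(x,\sigma)$ for every depth-$d$ node $x$ and address $\sigma\in\{1,\dots,T\}^d$.

For each request $Q$ at depth $d$ and each such $\sigma$, create an agent. With probability $p$, it has value $w_Q/(pT^d)$ for any bundle containing a block $(x,\sigma)$ with $x\in Q$. Otherwise its valuation is zero. Agents arrive in the time order of their levels. These valuations are aligned.

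*Satisfiable case.* Fix a plan node $x(Q)\in Q$ for each request. Give an interested agent the block $(x(Q),\sigma)$ if it is free. Only a sale of that block or of an ancestor can come earlier and obstruct it. At most $n_0$ agents could cause such a sale, so the block is free with probability at least $1/2$. Hence $\mathrm{OPT}\ge1/2$.

*Unsatisfiable case.* Run an optimal policy. Call a block *open* if it is free when its level's agents start arriving and its parent is not free when they finish. For each address in $\{1,\dots,T\}^D$, the open blocks along its prefixes form a plan. Indeed, an earlier open descendant would prevent a block from being free. So proposals containing an open desired block contribute at most $5/h$ to the welfare.

Every other valuable proposal meets the parent of a desired block while that parent is free. By Lemma 1, these proposals have expected mass at most 1 per parent. They contribute at most
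$$\sum_{d\le D}\frac{(BT)^{d-1}}{pT^d}\le\frac1h .$$
Hence $\mathrm{OPT}\le6/h$.

The gap is $h/12$, and the instance has size $N^{h^{O(h)}}$. Constant $h$ gives NP-hardness. For $h=\lfloor\log\log N/\log\log\log N\rfloor$, the size is quasi-polynomial and $\log\log s=\Theta(\log\log N)$. Realized welfare is at most $s/p$, so quasi-polynomially many simulations estimate a policy's welfare within $1/h$ with high probability. A quasi-polynomial-time policy with ratio $h/20$ would therefore decide 3SAT in randomized quasi-polynomial time. ∎
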